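# From convergence of the total loss to convergence of learners via measure pre-conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a learning problem can be solved by minimizing the loss under a modified training measure. We show that this is decided, up to a subpolynomial dependence on the dimension, by one number: the bias of the optimal training loss. If that bias is small with $n$ samples, then for every $\alpha>0$ some pre-conditioned minimizer learns from $n^{O_\alpha(1)}+O_\alpha(d^{\alpha})$ samples at fixed accuracy. Here $d$ is the number of bits in a model or in a data point. The loss is only assumed to be bounded, and the dependence on $d$ cannot be removed. As an application, stochastic convex optimization in any $p$-dimensional normed space needs only $p^{o(1)}$ samples whenever linear optimization does.

**Contents.** 1. Introduction. 2. Measure pre-conditioners. 3. A framework comparing total loss and minimizers. 4. Learning with advice. 5. Beyond finite dimension. 6. Conclusions and open questions.

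## 1 Introduction

Sanchez Garcia [1] proposed to replace the empirical measure of a training set by another measure built from the sample, and called this *measure pre-conditioning*. That paper distinguishes two things that may converge as the sample grows. One is the *total loss*, the optimal value of the training problem. It is treated in [1, Section 3.2] as an easy preliminary. The other is the minimizer, which is the real object of interest and is handled there by compactness and $\Gamma$-convergence. The order of convergence that pre-conditioning can achieve is left open.

We show that the easy notion controls the hard one. Suppose that the total loss of the *unmodified* empirical measure converges, uniformly over distributions. Its minimizers may still be useless. We prove that the measure can then be modified so that all its minimizers are good, at a price that grows more slowly than every power of the dimension. Conversely, if any algorithm learns, then the total loss converges. This characterizes the families of bounded learning problems whose sample complexity is subpolynomial in the dimension.

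### 1.1 Plan of the document

Section 2 defines pre-conditioners. Section 3 states the main theorem and applies it to convex losses. Section 4 proves it. Section 5 shows that no dimension-free version exists.

### 1.2 Relation to earlier work

Vapnik and Chervonenkis proved that one-sided uniform convergence is equivalent to convergence of the total loss on *every* superlevel set of the risk [2]. We assume convergence for the whole class only, which is much weaker. Shalev-Shwartz, Shamir, Srebro and Sridharan [3] showed that uniform convergence is not necessary for learning, and characterized learnability by the existence of a stable, asymptotically minimizing algorithm. They also proved that learnability forces the total loss to converge. Our theorem is a converse to that lemma, and it gives a criterion that mentions no algorithm.

Estimating the optimal loss has been compared with learning for particular classes. It can be cheaper under distributional assumptions [4], and it is nearly as expensive for many binary classes without them [5]. We know of no earlier reduction from learning to this estimation problem, for general losses, with subpolynomial dependence on the dimension.

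For convex Lipschitz losses in $\mathbb R^p$, Carmon, Livni and Yehudayoff [6] bound the sample complexity of empirical minimization by a term of order $p/\varepsilon$, up to logarithms, plus the complexity of linear losses. Mirror descent gives bounds in terms of martingale type [7]. Both can be polynomial in $p$ when linear losses are easy (Remark 1), whereas our bound is then $p^{o(1)}$.

The proof borrows three ideas. Information bounds on Bayes risks appear in [8], and conditioning on a few coordinates to remove correlations appears in [9]. Conditionally independent resampling is used in [10, 11]. The counterexample in Section 5 uses the complexes of Januszkiewicz and Świątkowski [12], which Brukhim et al. [13] introduced to learning theory.

### 1.3 Why the measure has to be changed

For convex $1$-Lipschitz losses on the Euclidean unit ball of $\mathbb R^p$, the total loss converges at rate $n^{-1/2}$ in every dimension. Empirical minimizers can nevertheless have constant excess risk until $n$ is of order $p$ [14]. Our theorem is therefore false for the empirical measure itself.

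## 2 Measure pre-conditioners

Let $Z$ be a measurable space with measurable points, $\mathcal C$ a class of models, and $L:\mathcal C\times Z\to[0,1]$ a loss that is measurable in $z$. In [1], $z=(x,y)$ and the loss compares $f(x)$ with $y$. For a probability measure $\pi$ put
$$L(f,\pi)=\int L(f,z)\,d\pi(z),\qquad \phi(\pi)=\inf_{f\in\mathcal C}L(f,\pi).$$
We call $\phi$ the total loss. It is concave and $1$-Lipschitz in total variation. We assume that the infimum is attained when $\pi$ has finite support.

**Definition 1** (Pre-conditioner). A pre-conditioner for $m$ samples is a Markov kernel from $Z^m$ to a finite set of finitely supported probability measures. If $\tilde\pi_m$ is its output on an i.i.d. sample from $\pi$, its error is
$$\sup_\pi\ \mathbf E\Big[\sup_{f\in\arg\min L(\cdot,\tilde\pi_m)}L(f,\pi)\Big]-\phi(\pi),$$
where the outer supremum applies to the whole difference. Let $E_m$ be the infimum of the errors of all pre-conditioners.

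The outer supremum runs over all probability measures. Ties between minimizers are broken in the worst possible way.

**Problem 1** (Order of convergence). Determine from $(\mathcal C,L)$ how many samples are needed to make $E_m$ small.

## 3 A framework comparing total loss and minimizers

### 3.1 Formulation

Let $\hat\pi_n$ be the empirical measure of $n$ independent draws from $\pi$. We compare $E_n$ with
$$B_n=\sup_\pi\big(\phi(\pi)-\mathbf E\,\phi(\hat\pi_n)\big),$$
$$V_n=\inf_T\sup_\pi \mathbf E\,|T-\phi(\pi)|,\qquad R_n=\inf_{\hat f}\sup_\pi\big(\mathbf E\,L(\hat f,\pi)-\phi(\pi)\big).$$
Here $T\in[0,1]$ and $\hat f\in\mathcal C$ are arbitrary randomized functions of $n$ samples, and $\pi$ ranges over finitely supported measures. Thus $B_n$ is the bias of the total loss, $V_n$ is the best error in estimating it, and $R_n$ is the best excess risk of any learner.

Clearly $R_n\le E_n$. By concavity $B_n\ge0$. Also $B_{n+1}\le B_n$, since $\hat\pi_{n+1}$ is the average of its leave-one-out versions.

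**Definition 2** (Dimension). The problem has dimension at most $d$ at scale $\delta>0$ if at least one of the following holds.

* **(M)** There is $\mathcal C_0\subseteq\mathcal C$ with $|\mathcal C_0|\le e^d$ such that every $f\in\mathcal C$ has some $f_0\in\mathcal C_0$ with $\sup_z|L(f,z)-L(f_0,z)|\le\delta$.
* **(D)** There is a measurable partition of $Z$ into at most $e^d$ cells, on each of which every $L(f,\cdot)$ oscillates by at most $\delta$.

If the loss is $\Lambda$-Lipschitz in a parameter ranging over a unit ball of $\mathbb R^p$, then (M) holds with $d=p\log(1+2\Lambda/\delta)$. Similarly, (D) holds with $d=O(p\log(2+\Lambda/\delta))$ if the loss is Lipschitz in data from such a ball, however large $\mathcal C$ is. Uniform convergence gives learning from $O(d/\varepsilon^2)$ samples under (M), and from $O(e^d/\varepsilon^2)$ samples under (D).

### 3.2 Convergence of the total loss

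The following directions are elementary. The subsampling argument is that of [3].

**Proposition 1** (Learning or estimating forces the total loss to converge). For all $m,n\ge1$,
$$B_n\le R_m+\frac mn,\qquad B_n\le 2V_m+\frac{m^2}{2n},\qquad V_n\le B_n+\frac1{\sqrt n}.$$

*Proof.* Draw $Y_1,\dots,Y_n$ from $\pi$, and draw $m$ independent uniform indices in $\{1,\dots,n\}$. Given the sample, the selected points are i.i.d. from $\hat\pi_n$.

Run a learner with worst-case excess risk $R$ on the selected points. Then $\mathbf E L(\hat f,\hat\pi_n)\le\mathbf E\phi(\hat\pi_n)+R$. Given the indices, at least $n-m$ sample points are independent of $\hat f$, so $\mathbf E L(\hat f,\hat\pi_n)\ge\phi(\pi)-m/n$. This proves the first bound.

Run instead an estimator with worst-case error $V$. Then $\mathbf ET\le\mathbf E\phi(\hat\pi_n)+V$. The indices are distinct with probability at least $1-m^2/(2n)$, so $\mathbf ET\ge\phi(\pi)-V-m^2/(2n)$. This proves the second bound.

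For the third, take $T=\phi(\hat\pi_n)$. Changing one point changes $T$ by at most $1/n$, so its variance is at most $1/n$ by the Efron–Stein inequality. ∎

### 3.3 The converse question

Can a good model be found whenever the loss of the best model can be estimated? Informally, the answer is as follows.

> If the total loss converges at a sample size that is subpolynomial in the dimension, then so do the minimizers of a suitably pre-conditioned problem.

#### 3.3.1 Main theorem

Write $(2r+1)!!=1\cdot3\cdots(2r+1)$.

**Theorem 2** (From total loss to minimizers). Suppose that the problem has dimension at most $d$ at scale $\delta$. Let $n\ge1$, $r\ge7$ and $\lambda\ge\max\{4n^5,2r+1\}$ be integers. Then for every $m\ge\lambda^{3r}$,
$$E_m\le(2r+1)!!\,\Big(2B_n+\frac1n\Big)+d\,\lambda^{-r^2/2}+8\delta. \tag{1}$$

The exponent of the sample size is linear in $r$, while the exponent that suppresses $d$ is quadratic. The theorem is proved in Section 4.

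**Corollary 3** (Sample complexity). Let $0<\varepsilon<1$, and suppose that the problem has dimension at most $d\ge3$ at scale $\varepsilon/32$.

1. For every $\alpha\in(0,1)$ there is $C=C(\alpha)$ such that, if $B_n\le\varepsilon/C$, then $E_m\le\varepsilon$ whenever
$$m\ge (Cn/\varepsilon)^{C}+C\,(d/\varepsilon)^{\alpha}.$$
2. If $B_n\le An^{-\beta}$ for all $n$, where $\beta>0$, then $E_m\le\varepsilon$ whenever
$$m\ge\exp\big(C'(\log d)^{2/3}(\log\log d)^{1/3}\big),\qquad C'=C'(A,\beta,\varepsilon).$$

*Proof.* Given $r$, put $\kappa=(2r+1)!!$. Take $n'\ge4\kappa/\varepsilon$ with $B_{n'}\le\varepsilon/(8\kappa)$, and set
$$\lambda=\max\{4n'^5,\ 2r+1,\ \lceil(4d/\varepsilon)^{2/r^2}\rceil\}.$$
The right side of (1), with $n'$ in place of $n$, is then at most $\varepsilon$.

For part 1, take $r=\lceil7/\alpha\rceil$, $C\ge8\kappa$ sufficiently large, and $n'=\max\{n,\lceil4\kappa/\varepsilon\rceil\}$.

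For part 2, we can take $\log n'=O(r\log r)$. Then $\log\lambda^{3r}=O(r^2\log r+r^{-1}\log d)$. Choose $r$ of order $(\log d/\log\log d)^{1/3}$. ∎

**Corollary 4** (Characterization). Consider problems indexed by $p\to\infty$ whose dimension at each fixed scale is at most polynomial in $p$. The following are equivalent.

1. For every $\varepsilon>0$, $B_n\le\varepsilon$ for some $n=p^{o(1)}$: the total loss converges.
2. For every $\varepsilon>0$, $V_n\le\varepsilon$ for some $n=p^{o(1)}$: the total loss can be estimated.
3. For every $\varepsilon>0$, $R_n\le\varepsilon$ for some $n=p^{o(1)}$: some algorithm learns.
4. For every $\varepsilon>0$, $E_n\le\varepsilon$ for some $n=p^{o(1)}$: pre-conditioned minimization learns.

*Proof.* Proposition 1 gives $1\Leftrightarrow2$ and $3\Rightarrow1$. The inequality $R_n\le E_n$ gives $4\Rightarrow3$. Corollary 3(1), applied with each fixed $\alpha$, gives $1\Rightarrow4$. ∎

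#### 3.3.2 Example: convex losses in an arbitrary norm

Fix a norm on $\mathbb R^p$ and a compact convex set $K$ of diameter at most $1$. The Rademacher complexity of linear losses on $K$ is
$$\mathfrak R_n=\sup_{\|g_1\|_*,\dots,\|g_n\|_*\le1}\ \mathbf E\sup_{x\in K}\frac1n\sum_{i=1}^n\sigma_i\langle g_i,x\rangle ,$$
where the $\sigma_i$ are independent random signs.

**Corollary 5** (Convex losses reduce to linear losses). Let $\mathcal C=K$, and let every $L(\cdot,z)$ be convex and $1$-Lipschitz. For every $\alpha\in(0,1)$ there is $C=C(\alpha)$ such that, for $0<\varepsilon<1$,
$$\mathfrak R_n\le\varepsilon/C\quad\text{and}\quad m\ge(Cn/\varepsilon)^C+C(p/\varepsilon)^\alpha\quad\Longrightarrow\quad E_m\le\varepsilon .$$
In particular, along any sequence of norms and sets $K$, convex Lipschitz losses are learnable to every fixed accuracy from $p^{o(1)}$ samples if and only if linear losses are.

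*Proof.* Condition (M) holds with $d=p\log(3/\delta)$. By Corollary 3(1), applied with $\alpha/2$, it is enough to show $B_n\le2\mathfrak R_n$. We linearize at the optimum, as in [6].

Extend the losses to convex $1$-Lipschitz functions on $\mathbb R^p$. Let $\pi$ be finitely supported, with minimizer $x^*\in K$. There are subgradients $g_z$ of $L(\cdot,z)$ at $x^*$ whose mean $\bar g$ satisfies $\langle\bar g,x-x^*\rangle\ge0$ on $K$. If $\hat g$ is their sample mean, then
$$L(x,\hat\pi_n)\ge L(x^*,\hat\pi_n)-\langle\bar g-\hat g,x-x^*\rangle\qquad(x\in K).$$
Minimize over $x$, take expectations and symmetrize to get $B_n\le2\mathfrak R_n$.

For the last assertion, fix $x_0\in K$ and consider the linear losses $\frac12+\frac12\langle g,x-x_0\rangle$ with $\|g\|_*\le1$. Let $\pi$ be uniform on $\pm g_1,\dots,\pm g_n$, so that $\phi(\pi)=\frac12$. The sum of $n$ samples is $\sum_i\xi_ig_i$. The law of $(\xi_i)$ is invariant under sign changes, and $\mathbf E|\xi_i|\ge1/e$ because index $i$ is drawn exactly once with at least that probability. Jensen's inequality gives $B_n\ge\mathfrak R_n/(2e)$ for the linear problem. By Proposition 1, $\mathfrak R_n\le2e(R_m+m/n)$, where $R_m$ refers to the linear problem. ∎

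**Remark 1** (Online learning does not give this bound). Let $1\le i,j\le2^h$. Decomposing $[1,j]$ into dyadic intervals writes $\mathbf 1\{i\le j\}$ as an inner product of vectors of length at most $\sqrt{h+1}$. A Johnson–Lindenstrauss projection gives $x_i,g_j\in\mathbb R^p$, with $p$ of order $h^5$, such that
$$|\langle x_i,g_j\rangle-\mathbf 1\{i\le j\}|\le1/h.$$
Take $K=\operatorname{conv}\{x_i\}$ and $\|x\|=\frac13\max_j|\langle x,g_j\rangle|$, modulo its kernel. Thresholds have Rademacher complexity $O(n^{-1/2})$, so $\mathfrak R_n=O(n^{-1/2}+1/h)$. Corollary 5 gives learning from $p^{o(1)}$ samples.

An online adversary, however, can run a binary search on $i$, playing $\pm g_j/3$ with a random sign at the current midpoint $j$. This forces constant average regret for $h\asymp p^{1/5}$ rounds.

## 4 Learning with advice

### 4.1 Background and notation

Until Section 4.5, $Z$ is finite and all random variables take finitely many values. We write $Y^s=(Y_1,\dots,Y_s)$, and $I$ denotes mutual information in nats. For a $Z$-valued variable $Y$, the Bayes risk given $W$ is
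$$\Phi(Y\mid W)=\mathbf E\,\phi\big(\operatorname{Law}(Y\mid W)\big).$$
Conditioning on more variables lowers $\Phi$, by concavity. In particular, $\Phi(Y_{s+1}\mid Y^s)$ is nonincreasing in $s$ for an exchangeable sequence. We also use
$$I(G^m;W)\le\sum_{i=1}^m I(G_i;W)\quad\text{if }G_1,\dots,G_m\text{ are independent given }W, \tag{2}$$
which follows from subadditivity of entropy.

Think of $W$ as advice that helps to choose a model. We define two properties, each saying that samples can replace advice.

**Definition 3** (Removal of advice).

* $\mathsf A(k,a,\eta)$ holds if, whenever $Y_1,\dots,Y_k$ are exchangeable given $W$,
$$\Phi(Y_k\mid Y^{k-1})\le\Phi(Y_1\mid W)+a+\eta\,I(W;Y^k).$$
* $\mathsf P(m,a,\eta)$ holds if, whenever $Y_1,\dots,Y_{m+1}$ are i.i.d. given $W$,
$$\Phi(Y_{m+1}\mid Y^m)\le\Phi(Y_1\mid W)+a+\eta\,I(W;Y_1).$$

Property $\mathsf A$ charges for information about the whole sample. Property $\mathsf P$ charges only for information about one point.

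Both properties persist when any parameter is increased. Both inequalities are affine, so they can be applied given the value of a further variable and then averaged.

Pinsker's inequality gives $\phi(\operatorname{Law}(Y_1))\le\Phi(Y_1\mid W)+\sqrt{I(W;Y_1)/2}$. Hence
$$\mathsf A\big(1,\tfrac1{8\lambda},\lambda\big)\quad\text{holds for every }\lambda>0. \tag{3}$$
We improve (3) by passing back and forth between $\mathsf A$ and $\mathsf P$.

### 4.2 Synthetic samples compress advice

After some conditioning, the advice says little about any single point. We then replace it by a synthetic training set drawn from the law that it predicts.

**Lemma 6** (Compression). If $\mathsf P(m,a,\eta)$ and $\mathsf A(k,a',\eta')$ hold, then for every integer $\ell\ge1$ so does
$$\mathsf A\Big(k+\ell,\ a+a',\ \frac{\eta+m\eta'}{\ell}\Big).$$

*Proof.* Let $Y^{k+\ell}$ be exchangeable given $W$. By the chain rule, some $s\in\{0,\dots,\ell-1\}$ satisfies
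$$\iota:=I(W;Y_{s+1}\mid Y^s)\le I(W;Y^{k+\ell})/\ell .$$
Given $(W,Y^s)$, draw $G_1,\dots,G_m$ i.i.d. from $\operatorname{Law}(Y_{s+1}\mid W,Y^s)$, independently of the remaining $Y_i$.

The variables $G_1,\dots,G_m,Y_{s+1}$ are i.i.d. given $(W,Y^s)$. Applying $\mathsf P$ conditionally on $Y^s$ gives
$$\Phi(Y_{s+1}\mid G^m,Y^s)\le\Phi(Y_{s+1}\mid W,Y^s)+a+\eta\iota\le\Phi(Y_1\mid W)+a+\eta\iota .$$

The variables $Y_{s+1},\dots,Y_{s+k}$ are exchangeable given $(G^m,Y^s)$. By data processing and (2),
$$I(G^m;Y_{s+1},\dots,Y_{s+k}\mid Y^s)\le I(G^m;W\mid Y^s)\le m\iota .$$
Applying $\mathsf A$ conditionally on $Y^s$, with advice $G^m$, gives
$$\Phi(Y_{s+k}\mid Y^{s+k-1})\le\Phi(Y_1\mid W)+a+a'+(\eta+m\eta')\iota .$$
The left side is at least $\Phi(Y_{k+\ell}\mid Y^{k+\ell-1})$. ∎

### 4.3 Resampling produces advice

The next lemma is the only place where $B_n$ is used. We build an array in which each row is an i.i.d. sample from a predictive law. Any selection of one point per row is distributed as a genuine sample. A small random subsample of the array rarely meets a row twice, so its total loss is small. Convergence of the total loss transfers this to the whole array, and then to the predictive law of a typical row. The rows above that row are therefore good advice, and they carry little information.

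**Lemma 7** (Resampling). Let $n\ge1$ and $b=2B_n+\frac1{2n}$. If $\mathsf A(k,a,\eta)$ holds, then so does
$$\mathsf P\big(n^2k+n^5,\ a+b,\ 2n^3\eta\big).$$

*Proof.* Put $N=n^2$ and $m=N(k+nN)$. Let $Y_1,\dots,Y_{m+1}$ be i.i.d. given $U$, and write $I_0=I(U;Y_1)$.

**Step 1: the array.** We construct deterministic integers $m=s_0>s_1>\dots>s_N\ge0$ and rows $W_j=(W_{j,1},\dots,W_{j,n})\in Z^n$. Write $W_{<j}$ and $W_{\le j}$ for the initial collections of rows, and set
$$J_j=I(W_{\le j};Y^{s_j}),\qquad J_0=0.$$

Suppose that $s_{j-1}$ and $W_{<j}$ have been constructed. Consider the $nN$ integers $s$ with $s_{j-1}-k-nN<s\le s_{j-1}-k$. They are nonnegative by the choice of $m$. By the chain rule, one of them, which we call $s_j$, satisfies
$$I(W_{<j};Y_{s_j+1}\mid Y^{s_j})\le\frac{J_{j-1}}{nN}. \tag{4}$$
Define
$$\rho_j=\operatorname{Law}(Y_{s_j+1}\mid W_{<j},Y^{s_j}).$$
Given all variables constructed so far, draw the entries of $W_j$ i.i.d. from $\rho_j$. For each $i$,
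$$(W_{<j},W_{j,i},Y^{s_j})\ \overset{\rm law}=\ (W_{<j},Y_{s_j+1},Y^{s_j}). \tag{5}$$

We claim that, for $0\le j\le N$:

* (i) $Y^{s_j}$ is exchangeable given $W_{\le j}$;
* (ii) for all $i_1,\dots,i_j$, the vector $(W_{1,i_1},\dots,W_{j,i_j},Y^{s_j})$ has the law of $Y^{j+s_j}$;
* (iii) $J_j\le2nNI_0$.

These are clear for $j=0$. By (i) at stage $j-1$, both the law of $(W_{<j},Y^{s_j})$ and the kernel $\rho_j$ are invariant under permutations of $Y^{s_j}$. This gives (i) at stage $j$.

For (ii), use (5) to replace $W_{j,i_j}$ by $Y_{s_j+1}$. The resulting vector consists of distinct coordinates of the exchangeable vector in (ii) at stage $j-1$.

For (iii), the chain rule, (2) and (5) give
$$\begin{aligned}J_j&\le J_{j-1}+I(W_j;Y^{s_j}\mid W_{<j})\\&\le J_{j-1}+n\,I(Y_{s_j+1};Y^{s_j}\mid W_{<j})\\&\le J_{j-1}+n\,I(Y_{s_j+1};Y^{s_j})+n\,I(Y_{s_j+1};W_{<j}\mid Y^{s_j}).\end{aligned}$$
Data processing gives $I(Y_{s_j+1};Y^{s_j})\le I_0$. With (4), we obtain $J_j\le(1+1/N)J_{j-1}+nI_0$. Hence $J_j\le(e-1)nNI_0$ for all $j\le N$.

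**Step 2: a typical predictive law has small total loss.** Let $\hat W_j$ be the empirical measure of row $j$, and let $\hat W=\frac1N\sum_j\hat W_j$. By the definition of $B_n$ and concavity,
$$\frac1N\sum_{j=1}^N\mathbf E\phi(\rho_j)\le B_n+\frac1N\sum_{j=1}^N\mathbf E\phi(\hat W_j)\le B_n+\mathbf E\phi(\hat W). \tag{6}$$

Choose $n$ positions in the array, uniformly and independently of each other and of the array. Let $\nu$ be the empirical measure of their entries. Given the array, these entries are i.i.d. from $\hat W$, so
$$\mathbf E\phi(\hat W)\le B_n+\mathbf E\phi(\nu).$$

Keep only the first chosen position in each row that was met. This leaves $n'\ge1$ entries, with empirical measure $\nu'$. We have $\phi(\nu)\le\phi(\nu')+(n-n')/n$, and
$$\frac{\mathbf E(n-n')}n\le\frac1{nN}\binom n2\le\frac1{2n}.$$
Given the positions, (ii) shows that the retained entries have the law of $Y^{n'}$. Jensen's inequality, applied to $Y^{n'}$ given $U$, yields $\mathbf E\phi(\nu')\le\Phi(Y_1\mid U)$. Combining these bounds with (6), we find an index $j$ such that
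$$\Phi(Y_{s_j+1}\mid W_{<j},Y^{s_j})=\mathbf E\phi(\rho_j)\le\Phi(Y_1\mid U)+b. \tag{7}$$

**Step 3: removing the advice.** Fix this $j$ and write $s=s_j$. Since $s+k\le s_{j-1}$, (i) shows that $Y_{s+1},\dots,Y_{s+k}$ are exchangeable given $(W_{<j},Y^s)$. By (iii),
$$I(W_{<j};Y_{s+1},\dots,Y_{s+k}\mid Y^s)\le J_{j-1}\le2n^3I_0 .$$
Apply $\mathsf A$ conditionally on $Y^s$, with advice $W_{<j}$, and use (7):
$$\Phi(Y_{m+1}\mid Y^m)\le\Phi(Y_{s+k}\mid Y^{s+k-1})\le\Phi(Y_1\mid U)+a+b+2n^3\eta I_0 .\qquad∎$$

### 4.4 Alternating the two steps

Each round below multiplies the sample size by a fixed factor. It divides the price of information by a power of the *current* sample size. This produces the quadratic exponent in (1).

**Proposition 8** (Iteration). Let $n,r\ge1$ and $\lambda\ge\max\{4n^5,2r+1\}$ be integers. Then
$$\mathsf A\Big(\lambda^{3r},\ (2r+1)!!\,\big(2B_n+\tfrac1n\big),\ \lambda^{1-r^2}\Big)$$
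holds.

*Proof.* Let $b$ be as in Lemma 7. Define $a_0=1/(8\lambda)$ and $a_{t+1}+b=(2t+3)(a_t+b)$. We prove $\mathsf A(\lambda^{3t},a_t,\lambda^{1-t^2})$ for $0\le t\le r$. The case $t=0$ is (3).

Assume it for some $t<r$. Since $n^2+n^5\le\lambda$ and $2n^3\le\lambda/2$, Lemma 7 gives
$$\mathsf P\big(\lambda^{3t+1},\ a_t+b,\ \tfrac12\lambda^{2-t^2}\big).$$
Use this property in Lemma 6 with $\ell=\lambda^{3t+2}$. One application changes the parameters of $\mathsf A$ by
$$(k,a',\eta')\longmapsto\Big(k+\lambda^{3t+2},\ \ a'+a_t+b,\ \ \tfrac12\lambda^{-t^2-3t}+\eta'/\lambda\Big).$$

Apply it $2t+2$ times, starting from the induction hypothesis. The first parameter becomes at most $(2t+3)\lambda^{3t+2}\le\lambda^{3t+3}$. The second becomes $a_t+(2t+2)(a_t+b)=a_{t+1}$. Since $\lambda\ge4$, the third becomes at most
$$\tfrac23\lambda^{-t^2-3t}+\lambda^{-1-t^2-2t}\le\lambda^{-t^2-2t}=\lambda^{1-(t+1)^2}.$$
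This completes the induction. Finally, $a_r\le(2r+1)!!\,(a_0+b)$ and $a_0+b\le2B_n+1/n$. ∎

### 4.5 How to choose the measure

The pre-conditioner will be a randomized choice among slightly perturbed posterior means. We return to a general space $Z$.

*Proof of Theorem 2.* Put $k=\lambda^{3r}$ and
$$\tau=(2r+1)!!\,(2B_n+1/n)+d\lambda^{-r^2/2}.$$

**Reduction to a finite space.** There is a finite measurable partition of $Z$ on whose cells every $L(f,\cdot)$ oscillates by at most $3\delta$. Under (D), use the given partition. Under (M), record the losses of the elements of $\mathcal C_0$ to accuracy $\delta$.

Choose a point in each cell. Let $Z_0$ be the set of chosen points and $q:Z\to Z_0$ the associated map. Restricting the problem to $Z_0$ does not increase $B_n$. For every $f$ and $\pi$,
$$L(f,\pi)-\phi(\pi)\le L(f,q_\#\pi)-\phi(q_\#\pi)+6\delta. \tag{8}$$

**Every prior is learnable.** Let $\mu$ be a random probability measure on $Z_0$ taking finitely many values. Let $Y_1,Y_2,\dots$ be i.i.d. from $\mu$, given $\mu$.

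Under (M), let $W$ be a best element of $\mathcal C_0$ for $\mu$. Under (D), let $W=\mu$. In both cases $Y^k$ is exchangeable given $W$, and
$$\Phi(Y_1\mid W)\le\mathbf E\phi(\mu)+\delta,\qquad I(W;Y^k)\le kd .$$
For $r\ge7$ we have $1+3r-r^2\le-r^2/2$. Proposition 8 therefore shows that the posterior mean $\bar\mu=\mathbf E[\mu\mid Y^m]$ satisfies
$$\mathbf E\phi(\bar\mu)=\Phi(Y_{m+1}\mid Y^m)\le\Phi(Y_k\mid Y^{k-1})\le\mathbf E\phi(\mu)+\tau+\delta. \tag{9}$$

**Removing ties.** Extend $\phi$ to $\mathbb R^{Z_0}$ by $\phi(\rho)=\inf_f\sum_z\rho_zL(f,z)$. This function is concave and positively homogeneous. Its points of differentiability are therefore dense in the probability simplex. The loss vector of any minimizer is a supergradient. So at such a point $\rho$, all minimizers have the same loss vector $v(\rho)=\nabla\phi(\rho)$ on $Z_0$.

Choose a finite set $\mathcal Q$ of such points that is $\delta/2$-dense in total variation. If $\rho\in\mathcal Q$ is nearest to $\bar\mu$, then $\langle\bar\mu,v(\rho)\rangle\le\phi(\bar\mu)+\delta$. By (9), every finitely supported prior admits a rule $Y^m\mapsto\rho\in\mathcal Q$ with
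$$\mathbf E\big[\langle\mu,v(\rho)\rangle-\phi(\mu)\big]\le\tau+2\delta. \tag{10}$$

**Removing the prior.** The Markov kernels from $Z_0^m$ to $\mathcal Q$ form a compact convex subset of a finite-dimensional space. For each fixed $\mu$, the left side of (10) is affine in the kernel. By von Neumann's minimax theorem, for any finitely many measures $\mu$ there is one kernel satisfying (10) for each of them. By compactness, one kernel satisfies it for all $\mu$.

Apply this kernel to the image of the sample under $q$. By (8), the resulting pre-conditioner has error at most $\tau+8\delta$. ∎

**Remark 2** (The measure stays close to the data). In [1], pre-conditioned measures are meant to approach $\pi$. This can be arranged at the same time.

Fix a norm on signed measures on $Z_0$, for instance one inducing a Wasserstein distance, and let $w=\sup_\mu\mathbf E\|\hat\mu_m-\mu\|$. We may assume $w>0$. Jensen's inequality gives $\mathbf E\|\bar\mu-\hat\mu_m\|\le w$. Hence the rule in (10) has $\mathbf E\|\rho-\mu\|\le3w$ if $\mathcal Q$ is fine enough.

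Let $\varepsilon$ be the right side of (1), and add $\varepsilon\|\rho-\mu\|/(3w)$ to the payoff in the minimax step. The resulting pre-conditioner has error at most $2\varepsilon$ and satisfies $\mathbf E\|\tilde\pi_m-q_\#\pi\|\le6w$ for every $\pi$.

## 5 Beyond finite dimension

The dimension cannot be dropped from Theorem 2, and $p^{o(1)}$ cannot be replaced by $O(1)$ in Corollary 4.

**Theorem 9** (The total loss may converge when nothing learns). For every $k\ge2$ there is a finite problem with losses in $\{0,1\}$ such that
$$B_n\le6n^{-1/4}\quad\text{for all }n,\qquad R_m\ge\tfrac12(1-m/k)\quad\text{for all }m.$$
There is also a countable problem with $B_n\le6n^{-1/4}$ for all $n$ and $R_m\ge\frac12$ for all $m$.

We use the following result of Januszkiewicz and Świątkowski [12]: in every dimension there is a finite flag simplicial pseudomanifold without empty squares. In graph language, for each $k\ge2$ there is a finite graph $G_k$ such that:

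* it has no induced $4$-cycle;
* its largest cliques have $k$ vertices;
* every $(k-1)$-clique lies in exactly two $k$-cliques.

The first part of the proof combines the container argument of Kleitman and Winston [15] with the fact, used in [16], that two nonadjacent vertices of such a graph have a clique as their common neighbourhood.

*Proof.* Let $Z$ be the vertex set, $\mathcal C$ the set of cliques, and $L(f,z)=\mathbf 1\{z\notin f\}$. Then $\omega(\pi)=1-\phi(\pi)$ is the largest mass of a clique.

**The total loss converges.** Fix $\pi$ and an integer $t\ge1$. Write $N[v]$ for the closed neighbourhood of $v$. For $S\subseteq Z$ put
$$A(S)=\bigcap_{v\in S}N[v],\qquad C(S)=\{v\in A(S):\pi(A(S)\setminus N[v])<1/t\},$$
with $A(\emptyset)=Z$.

We claim that $\pi(C(S))\le\omega(\pi)+2/t$. This is clear if $C(S)$ is a clique. Otherwise $C(S)$ contains distinct nonadjacent vertices $u,v$. The set $N[u]\cap N[v]$ is then a clique, and it covers $A(S)$ up to mass $2/t$. This proves the claim.

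Every clique $f$ lies in $C(S)$ for some $S\subseteq f$ with $|S|\le t$. To see this, start with $S=\emptyset$ and keep adding a vertex of $f\setminus C(S)$. We always have $f\subseteq A(S)$, and each addition lowers $\pi(A(S))$ by at least $1/t$.

Thus $\omega(\hat\pi_n)\le\max_S\hat\pi_n(C(S))$, where $S$ is specified by at most $t$ sample indices. There are at most $(n+1)^t$ choices. For each choice, the other sample points are independent of $C(S)$. Hoeffding's lemma and the usual maximal inequality give
$$\mathbf E\,\omega(\hat\pi_n)\le\omega(\pi)+\frac2t+\frac tn+\sqrt{\frac{t\log(n+1)}{2n}}.$$
Taking $t=\lceil n^{1/4}\rceil$ gives $B_n\le6n^{-1/4}$.

**No learner succeeds.** Choose a $k$-clique $\sigma$ uniformly, and let $\pi$ be uniform on $\sigma$. Then $\phi(\pi)=0$. A test point $z\sim\pi$ is absent from the $m$ training points with probability at least $1-m/k$.

Condition on this event, on the training points, and on $\sigma\setminus\{z\}$. Then $z$ is uniform on the two vertices that complete $\sigma\setminus\{z\}$ to a $k$-clique. They are nonadjacent, since there is no $(k+1)$-clique. The learner's clique contains at most one of them, so $R_m\ge\frac12(1-m/k)$.

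For the countable example, take the disjoint union of the graphs $G_k$. It has no induced $4$-cycle, and both arguments apply. ∎

## 6 Conclusions and open questions

At sample sizes subpolynomial in the dimension, convergence of the total loss, estimation of the total loss, learning, and learning by measure pre-conditioning are the same property. At bounded sample sizes, the first two do not imply the last two.

### 6.1 The exact order

We have not determined the optimal dependence on $d$. For a polynomially decaying bias, Corollary 3 bounds it by $\exp((\log d)^{2/3+o(1)})$, while Theorem 9 shows only that it is unbounded. The degree of the polynomial in $n$ also grows as $\alpha$ decreases.

**Open Question 1.** Can the bound in Corollary 3(2) be improved to a power of $\log d$? Can the exponent of $n$ in Corollary 3(1) be made independent of $\alpha$?

### 6.2 Computing the pre-conditioner

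Our pre-conditioner is randomized, depends on $(\mathcal C,L)$, and comes from a minimax argument. We make no claim about its running time.

**Open Question 2.** For convex losses, can the sample size in Corollary 5 be achieved with polynomially many calls to a subgradient oracle?
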